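# A Short Proof of the Fundamental Gain of Memory-Assisted Universal Source Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short sequences compress better when the encoder and the decoder remember earlier output of the same source. Beirami, Sardari and Fekri stated a lower bound on this gain for a fraction $1-\epsilon$ of the sources in a parametric family. We give a short proof of their bound, with the same constants and error term, for prefix codes, fixed $\epsilon$, all sufficiently long sequences and every memory length. We assume a finite Jeffreys integral, positive entropy rate, local asymptotic normality in mean, and an estimator that is efficient in mean square. We verify the last three conditions for smoothly and identifiably parametrized Markov sources of finite order with positive transition probabilities. The proof uses one density twice, as a test function against codes without memory and as the prior of a code with memory. It also shows that the error term can be dropped once the memory length exceeds a constant.

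## I. Introduction

A universal code pays for not knowing its source. For a smooth family with $d$ parameters, the price on $n$ symbols is about $\frac d2\log n$ bits for most sources [2], [3]. The constant term was found by Clarke and Barron [4] for memoryless sources and by Atteson [5] for Markov sources. A shared training sequence of length $m$ lowers the price to about $\frac d2\log(1+n/m)$; see [6], [7] for the memoryless case.

Following [8], Beirami, Sardari and Fekri [1] measured this benefit by the ratio of the expected code lengths without and with memory. Their main result, [1, Theorem 3], bounds the ratio from below. It appears there without proof. The route suggested by the literature has two parts. One is a converse for most sources, such as [3] or [9]. The other is the two-sided expansion of [4], [5] for the redundancy of a Bayes mixture, applied at lengths $m$ and $m+n$. Later papers [10], [11] study the minimax and maximin redundancies with memory and also rely on that expansion.

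This paper proves the bound directly, by answering three questions.

1. *Why does every code without memory pay the price?* We test it against a nearly Gaussian density centered at a parameter estimate. Jensen's and Markov's inequalities then suffice.
2. *Which code with memory avoids the price?* We use the same density, computed from the memory, as a prior.
3. *Where does the error term come from?* The bound allows two bits for rounding, and we need only one. The spare bit absorbs every vanishing error, so the error term is needed only for bounded $m$.

We never bound a mixture from above, which is the harder half of [4]. We also need no capacity-achieving prior and no rate in any limit theorem.

The individual devices are known. Deriving a converse from an estimator goes back to Rissanen [2]. Our Jensen step is the Donsker–Varadhan inequality, and averaged versions of it bound mutual information in [12], [13]. Applying Markov's inequality to a Kraft sum is an idea of Barron [14]. Restricting a mixture to a small ball is the easier half of [4], and protecting a prior by a small admixture is as in [15]. Our contribution is to combine these around one density and to use the spare bit.

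## II. Background Review and Assumptions

Let $\mathcal A$ be a finite alphabet and let $\mathcal P^d=\{\mu_\theta:\theta\in\Theta\}$ be a family of sources, with $\Theta\subset\mathbb R^d$ open. We write $\log$ for the binary logarithm, $|\cdot|$ for the determinant and $\|\cdot\|$ for the Euclidean norm. Unless marked otherwise, $\mathbf E$ averages over sequences drawn from $\mu_\theta$, with $\theta$ fixed.

Let $H_n(\theta)$ be the entropy of $X^n$. Length functions satisfy Kraft's inequality, and the redundancy of $l_n$ is $R_n(l_n,\theta)=\mathbf E\,l_n(X^n)-H_n(\theta)$.

Let $\mathcal I(\theta)$ be the limiting Fisher information per symbol. Jeffreys' prior is
$$w(\theta)=\frac{|\mathcal I(\theta)|^{1/2}}{J},\qquad J=\int_\Theta|\mathcal I(\lambda)|^{1/2}d\lambda ,$$
and $\mathbf P$ denotes probability for $\theta\sim w$. The bound involves the usual expression for the minimax redundancy,
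$$\bar R_n=\frac d2\log\frac n{2\pi e}+\log J+o(1).\tag{1}$$
This is [1, Eq. (3)], written with the limiting information as in [11]. We use (1) only as notation, and any fixed choice of the $o(1)$ term is allowed.

Regularity conditions are left implicit in [1]. To state ours, put
$$\theta_n(u)=\theta+(n\mathcal I(\theta))^{-1/2}u .$$
Let $G$ be a standard normal vector in $\mathbb R^d$, and let $\Rightarrow$ denote convergence in distribution. We call $\mathcal P^d$ *regular* if the following hold at every $\theta\in\Theta$.

* **(C1)** Each $\mu_\theta(x^n)$ is positive and continuous in $\theta$. The matrix $\mathcal I(\theta)$ is continuous and positive definite, $J<\infty$, and $\liminf_n H_n(\theta)/n>0$.
* **(C2)** Local asymptotic normality [16] holds in mean. That is, there are $\Delta_n=\Delta_n(X^n)\Rightarrow G$ such that, for every $r$,
$$\mathbf E\sup_{\|u\|\le r}\left|\ln\frac{\mu_{\theta_n(u)}(X^n)}{\mu_\theta(X^n)}-u\cdot\Delta_n+\frac{\|u\|^2}2\right|\to0 .$$
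* **(C3)** There are estimators $\hat\theta_n:\mathcal A^n\to\Theta$, not depending on $\theta$, whose normalized errors $V_n=(n\mathcal I(\theta))^{1/2}(\hat\theta_n-\theta)$ satisfy $V_n\Rightarrow G$ and $\mathbf E\|V_n\|^2\to d$.

The sources in [1] are described by a context tree of finite height (see footnote 2 there). For smooth families of this kind, the conditions follow from the next result, which is proved in Sec. VI.

**Proposition 1.** *Let $\mathcal P^d$ consist of Markov sources of order $h\ge0$ with positive transition probabilities $P_\theta(\sigma|s)$, where $s\in\mathcal A^h$ and $\sigma\in\mathcal A$. Suppose that $\theta\mapsto P_\theta$ is $C^2$, has derivative of rank $d$, and is a homeomorphism onto its image. Let the law of the first $h$ symbols be positive and $C^2$ in $\theta$, as the stationary law is. If $J<\infty$, then $\mathcal P^d$ is regular. In particular, the full memoryless, Markov and tree families with positive transition probabilities are regular.*

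## III. Gain of Context Memorization

We compare two schemes for encoding $X^n\sim\mu_\theta$, using the names from [1].

* **Ucomp** uses a prefix code with lengths $l_n(x^n)$.
* **UcompM** uses a prefix code with lengths $l_{n|m}(x^n|y^m)$. The memory $Y^m\sim\mu_\theta$ is known at both ends and is independent of $X^n$ given $\theta$.

As in [1], the memorized sequences from one source are treated as a single sample of their total length. The ratio of expected lengths is
$$Q(l_n,l_{n|m},\theta)=\frac{\mathbf E\,l_n(X^n)}{\mathbf E\,l_{n|m}(X^n|Y^m)} .$$

The gain $g$ of [1] is the level that $Q$ reaches for a fraction $1-\epsilon$ of the sources. The lower bound on $g$ contains the entropy of the source being compressed. A statement "$g\ge B(\theta)$" is therefore read as
$$\mathbf P\big[Q(l_n,l_{n|m},\theta)\ge B(\theta)\big]\ge1-\epsilon .$$
For constant $B$, this is exactly definition (5) of [1].

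## IV. Results on the Memorization Gain

Let $\mathcal K$ be the number of sources that feed the memory.

### A. Case $\mathcal K=1$

The following is [1, Theorem 3], with its asymptotic notation written out. Put
$$\hat R_1(n,m)=\frac d2\log\Big(1+\frac nm\Big)+2 .$$

**Theorem 2.** *Let $\mathcal P^d$ be regular and let $\theta$ follow Jeffreys' prior. There are prefix codes $l_{n|m}$ with the following property. For each $\epsilon\in(0,1)$ there are constants $k$ and $C$ such that, for every $n\ge k$ and every prefix code $l_n$, with probability at least $1-\epsilon$,*
$$Q(l_n,l_{n|m},\theta)\ \ge\ 1+\frac{\bar R_n+\log\epsilon-\hat R_1(n,m)}{H_n(\theta)+\hat R_1(n,m)}-\frac C{n\sqrt m}\qquad\text{for all }m\ge1.\tag{2}$$
*For $m\ge k$, the last term can be omitted.*

The constants do not depend on $\theta$ or $l_n$, and the ratio $n/m$ is unrestricted. Letting $m\to\infty$ gives the bound for unlimited memory, [1, Corollary 4], for $n\ge k$.

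### B. UcompCM: Case $\mathcal K\ge2$

Now let $\theta^{(1)},\dots,\theta^{(\mathcal K)}$ each follow Jeffreys' prior. The memory consists of $T$ sequences of lengths $n_0,\dots,n_{T-1}$, with total length $m$. Their source labels $Z_0,\dots,Z_{T-1}$ are known at both ends. The label $Z_T$ of $X^n$ is known to the encoder. All labels are drawn independently of each other and of the parameters from a positive probability vector $\mathbf p$. Put $\phi=\theta^{(Z_T)}$ and
$$\hat R_2=\frac d2\log\Big(1+\frac n{p_{Z_T}m}\Big)+3+H(\mathbf p).$$
Here $Q$ denotes the ratio of expected lengths given $\phi$ and the labels.

**Corollary 3.** *Let $\mathcal P^d$ be regular, and fix $\epsilon$ and $\mathbf p$. There are prefix codes with clustered memory and constants $k',c>0$ with the following property. If $n\ge k'$ and $\max_jn_j\le cm/\log n$, then for every prefix code $l_n$, with probability at least $1-\epsilon$ over $\phi$,*
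$$\mathbf E_{Z_0,\dots,Z_T}\,Q\ \ge\ 1+\mathbf E_{Z_T}\frac{\bar R_n+\log\epsilon-\hat R_2}{H_n(\phi)+\hat R_2}.$$

This is the companion bound [1, Theorem 7], with two qualifications. We average over $Z_T$, since $H(\mathbf p)$ is the average cost of sending it; for uniform $\mathbf p$ this changes nothing. We also add a condition on the lengths. Without one, the memory could contain nothing from source $Z_T$ with fixed probability, however large $m$ is.

## V. Proof of the Memorization Gain

### A. One density for both schemes

Let $\gamma_m(\cdot|y^m)$ be the normal density with mean $\hat\theta_m(y^m)$ and covariance $(m\mathcal I(\hat\theta_m))^{-1}$. Define
$$v_m(\lambda|y^m)=\Big(1-\frac1m\Big)\gamma_m(\lambda|y^m)+\frac1m\,w(\lambda),\qquad\lambda\in\Theta .$$
Its integral over $\Theta$ is at most $1$.

**Lemma 4.** *Fix $\theta$ and $r$. For all large $m$ and all $\|z\|\le r$,*
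$$\ln v_m(\theta_m(z)|Y^m)\ \ge\ \frac12\ln\Big|\frac{m\mathcal I(\theta)}{2\pi}\Big|-\frac{\|z-V_m\|^2}2-\xi_m ,$$
*where $\xi_m\ge0$ does not depend on $z$ and $\mathbf E\,\xi_m\to0$.*

*Proof.* If $\|V_m\|\le m^{1/4}$, then $\hat\theta_m-\theta=O(m^{-1/4})$. By continuity, $\mathcal I(\hat\theta_m)$ lies between $(1\pm\delta_m)\mathcal I(\theta)$ for some constants $\delta_m\to0$. The normal term of $v_m$ then gives the claim with $\xi_m=o(1)(1+\|V_m\|^2)$.

The remaining event has probability $O(m^{-1/2})$ by Chebyshev's inequality. On it, the term $w/m$ gives the claim with $\xi_m=O(\ln m)$. ∎

### B. Ucomp: the density as a test function

Define
$$\eta_n(\theta)=\bar R_n-\mathbf E\log\frac{v_n(\theta|X^n)}{w(\theta)} .$$
Lemma 4 at $z=0$, together with $\mathbf E\|V_n\|^2\to d$, shows that the expectation is at least $\frac d2\log\frac n{2\pi e}+\log J-o(1)$. Hence
$$\limsup_n\eta_n(\theta)\le0\qquad\text{for every }\theta.\tag{3}$$

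**Lemma 5.** *For every prefix code $l_n$ and every $\epsilon\in(0,1)$,*
$$\mathbf P\big[R_n(l_n,\theta)\ge\bar R_n+\log\epsilon-\eta_n(\theta)\big]\ge1-\epsilon .$$

*Proof.* Let $f(\theta)=\sum_{x^n}2^{-l_n(x^n)}v_n(\theta|x^n)/w(\theta)$. By Jensen's inequality,
$$\bar R_n-\eta_n(\theta)-R_n(l_n,\theta)=\mathbf E\log\frac{2^{-l_n(X^n)}\,v_n(\theta|X^n)}{\mu_\theta(X^n)\,w(\theta)}\le\log f(\theta).$$
Kraft's inequality gives $\int fw\le1$. By Markov's inequality, $\mathbf P[f>1/\epsilon]\le\epsilon$. ∎

### C. UcompM: the density as a prior

Define
$$q(x^n|y^m)=\int_\Theta\mu_\lambda(x^n)\,v_m(\lambda|y^m)\,d\lambda,\qquad l_{n|m}=\lceil-\log q\rceil .$$
These lengths satisfy Kraft's inequality for each $y^m$. Their mean is at most $H_n(\theta)+D_{n,m}(\theta)+1$, where
$$D_{n,m}(\theta)=\mathbf E\log\frac{\mu_\theta(X^n)}{q(X^n|Y^m)} .$$

**Lemma 6.** *For every $\theta$:*

*(a) $D_{n,m}(\theta)\le\frac d2\log(1+n/m)+o(1)$ as $\min(n,m)\to\infty$.*

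*(b) $D_{n,m}(\theta)\le\frac d2\log n+\log m+O(1)$ as $n\to\infty$, uniformly in $m\ge1$.*

*Proof.* For $r>0$, let
$$F_r(t)=\ln\int_{\|u\|\le r}e^{u\cdot t-\|u\|^2/2}\,du .$$
This function is continuous. Pairing $u$ with $-u$ shows that $F_r(t)\ge F_r(0)$. As $r\to\infty$, it increases to $\|t\|^2/2+\frac d2\ln2\pi$.

(a) Put $\alpha=n/(n+m)$, $\beta=m/(n+m)$ and
$$W=\sqrt\alpha\,\Delta_n(X^n)+\sqrt\beta\,V_m(Y^m).$$
The summands are independent and $\alpha+\beta=1$. Passing to subsequences on which $\alpha$ converges shows that $W\Rightarrow G$.

Restrict the integral defining $q$ to the points
$$\lambda=\theta_{n+m}(u)=\theta_n(\sqrt\alpha\,u)=\theta_m(\sqrt\beta\,u),\qquad\|u\|\le r ,$$
for which $d\lambda=|(n+m)\mathcal I(\theta)|^{-1/2}du$. Apply (C2) to $\mu_\lambda/\mu_\theta$ and Lemma 4 to $v_m$. The two quadratic exponents add up to
$$\sqrt\alpha\,u\cdot\Delta_n-\frac{\alpha\|u\|^2}2-\frac{\|\sqrt\beta\,u-V_m\|^2}2=u\cdot W-\frac{\|u\|^2}2-\frac{\|V_m\|^2}2 .$$
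Integrating over $u$, and then taking logarithms and expectations, gives
$$\mathbf E\ln\frac{q(X^n|Y^m)}{\mu_\theta(X^n)}\ \ge\ \frac d2\ln\frac\beta{2\pi e}+\mathbf E F_r(W)-o(1).$$
Since $F_r$ is continuous and bounded below, $\liminf\mathbf EF_r(W)\ge\mathbf EF_r(G)$. By monotone convergence, $\mathbf EF_r(G)\to\frac d2\ln2\pi e$ as $r\to\infty$. This proves (a), because $1/\beta=1+n/m$.

(b) Use $v_m\ge w/m$ and restrict the integral to $\lambda=\theta_n(u)$ with $\|u\|\le1$. By (C2),
$$\mathbf E\ln\frac{q(X^n|Y^m)}{\mu_\theta(X^n)}\ge-\ln m-\frac d2\ln n+\mathbf EF_1(\Delta_n)-O(1).$$
Finally, $F_1(\Delta_n)\ge F_1(0)$. ∎

### D. Proof of Theorem 2

Put
$$a=H_n(\theta)+\bar R_n+\log\epsilon,\qquad b=H_n(\theta)+\hat R_1(n,m).$$
The right side of (2) is $a/b-C/(n\sqrt m)$. By (1), we have $2\le b\le2a$ for all large $n$, uniformly in $\theta$ and $m$. Cross-multiplying then gives
$$\frac{a-1/3}{b-2/3}\ge\frac ab .\tag{4}$$

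Let $\Theta_k$ be the set of $\theta$ such that, for all $n\ge k$, we have $\eta_n(\theta)\le\frac16$, $H_n(\theta)\ge n/k$, and
$$D_{n,m}(\theta)\le\tfrac d2\log(1+n/m)+\tfrac13\qquad(m\ge k),\tag{5}$$
$$D_{n,m}(\theta)\le\tfrac d2\log n+\log m+k\qquad(m\ge1).\tag{6}$$
These sets are closed in $\Theta$. They increase to $\Theta$ by (3), (C1) and Lemma 6. Choose $k$ so that $\mathbf P[\Theta_k]\ge1-\epsilon/10$ and $b\le2a$ for all $n\ge k$.

Fix $n\ge k$ and $l_n$. Apply Lemma 5 with $9\epsilon/10$ in place of $\epsilon$, noting that $\log\frac{10}9<\frac16$. With probability at least $1-\epsilon$,
$$\theta\in\Theta_k\qquad\text{and}\qquad\mathbf E\,l_n\ge a-\tfrac13 .\tag{7}$$
Take any such $\theta$.

If $m\ge k$, then (5) gives $\mathbf E\,l_{n|m}\le b-\frac23$. So $Q\ge a/b$ by (4).

If $m<k$, then $b\ge H_n(\theta)+\frac d2\log(n/k)$. By (1) and (6), both $a$ and $\mathbf E\,l_{n|m}$ are at most $b+C_1$, for a constant $C_1>0$ independent of $n$, $m$ and $\theta$. Therefore
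$$Q\ge\frac{a-1/3}{b+C_1}=\frac ab-\frac{aC_1+b/3}{b(b+C_1)}\ge\frac ab-\frac{C_1+1/3}b .$$
Since $b\ge n/k\ge n\sqrt m/k^{3/2}$, this is (2) with $C=(C_1+\frac13)k^{3/2}$. ∎

### E. Proof of Corollary 3

Let $y_i$ be the memory from source $i$, and let $m_i$ be its length. For empty memory use $v_0=w$, which equals $v_1$. When $Z_T=i$, encode the pair $(i,x^n)$ with $\lceil-\log(p_i\,q(x^n|y_i))\rceil$ bits. These lengths satisfy Kraft's inequality.

The parameter $\phi$ follows Jeffreys' prior and is independent of the labels. Fix $\theta=\phi$ satisfying (7), and condition on $Z_T=i$.

The length $m_i$ has mean $p_im$ and variance at most $m\max_jn_j$. By Chebyshev's inequality, $m_i\ge2^{-1/d}p_im$ except with probability $O(c/\log n)$. For small $c$ this threshold exceeds $k$, because $m\ge(\log n)/c$. Above the threshold, (5) gives
$$D_{n,m_i}\le\frac d2\log\Big(1+\frac n{p_im}\Big)+\frac56 .$$
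Below it, (5) and (6) give $D_{n,m_i}=O(\log n)$. This case adds $O(c)$ to the average, which is at most $\frac12$ for small $c$.

Let $b_i$ be the value of $H_n(\phi)+\hat R_2$ at $Z_T=i$, and let $t_i=\log(1/p_i)-H(\mathbf p)$. We have shown that the code length, averaged also over $Z_0,\dots,Z_{T-1}$, is at most $b_i+t_i-\frac23$. For large $n$ we have $b_i+t_i\le2a$. Convexity of $1/x$ and (4) now give
$$\mathbf E_{Z_0,\dots,Z_{T-1}}Q\ \ge\ \frac a{b_i+t_i}\ \ge\ \frac a{b_i}-\frac{a\,t_i}{b_i^2}.$$
The numbers $t_i$ and $b_i^{-2}$ are oppositely ordered, and $\sum_ip_it_i=0$. Hence $\sum_ip_it_i/b_i^2\le0$, and averaging over $i$ finishes the proof. ∎

## VI. Finite-Memory Sources and Conclusion

It remains to check that smooth finite-memory families are regular. This is the standard maximum likelihood calculation.

*Proof of Proposition 1.* Let $\hat\tau_n$ list the counts of the words $s\sigma\in\mathcal A^{h+1}$ in $X^n$, divided by $n$. Let $\tau$ list their stationary probabilities under $\theta$. Put
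$$L(t,\lambda)=\sum_{s,\sigma}t(s\sigma)\ln P_\lambda(\sigma|s).$$
The log-likelihood is $nL(\hat\tau_n,\lambda)$ plus a $C^2$ term from the first $h$ symbols. Differentiating in $\lambda$ gives $\nabla L(\tau,\theta)=0$ and
$$\mathcal I(\theta)=-\nabla^2L(\tau,\theta)=\sum_{s,\sigma}\tau(s\sigma)\,\nabla\ln P_\theta(\sigma|s)\,\nabla\ln P_\theta(\sigma|s)^{\mathsf T}.$$
This matrix is continuous, and it is positive definite by the rank assumption. Positive transition probabilities give a positive entropy rate. Thus (C1) holds.

We use two standard facts about finite irreducible aperiodic chains:
$$\mathbf E\|\hat\tau_n-\tau\|^4=O(n^{-2}),\qquad\Delta_n:=\sqrt n\,\mathcal I(\theta)^{-1/2}\nabla L(\hat\tau_n,\theta)\Rightarrow G .$$
The first holds because $n(\hat\tau_n-\tau)$ is within a constant of a martingale with bounded increments. The second is the martingale central limit theorem for the score [17]. Taylor's formula now gives (C2) by bounded convergence, since $\nabla^2L$ is continuous and $\hat\tau_n\to\tau$ in probability.

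For (C3), let $\hat\theta_n$ be a maximizer of $L(\hat\tau_n,\cdot)$ over $\Theta$ if there is one of norm at most $n^{1/4}$. Otherwise let it be a fixed point of $\Theta$.

On the compact set of all transition tables $P$, the function $\sum\tau\ln P$ is maximized only at $P_\theta$. By the homeomorphism assumption, parameters outside a ball around $\theta$ have tables bounded away from $P_\theta$. Since $\sum t\ln P$ is upper semicontinuous in $(t,P)$, maximizers of $L(t,\cdot)$ therefore exist for $t$ near $\tau$, and they tend to $\theta$ as $t\to\tau$. At such a maximizer $\lambda$, the equation $\nabla L(t,\lambda)=0$ gives
$$\lambda-\theta=\big(\mathcal I(\theta)^{-1}+o(1)\big)\nabla L(t,\theta)=O(\|t-\tau\|).$$

It follows that $V_n-\Delta_n\to0$ in probability, so $V_n\Rightarrow G$. For a small fixed $\delta$, the fourth moment of $V_n$ on the event $\|\hat\tau_n-\tau\|\le\delta$ is bounded. The complementary event has probability $O(n^{-2})$, while $\|V_n\|^2=O(n^{3/2})$ always. Hence $\|V_n\|^2$ is uniformly integrable, and (C3) follows.

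Finally, consider the full family on a context tree, with stationary leaf probabilities $\pi(s)$. Its parametrization is affine and injective, and
$$|\mathcal I(\theta)|^{1/2}=\prod_{\text{leaves }s}\Big(\pi(s)^{(\#\mathcal A-1)/2}\prod_\sigma P_\theta(\sigma|s)^{-1/2}\Big).$$
Since $\pi(s)\le1$, the integral $J$ is at most a product of finite Dirichlet integrals. The full memoryless and Markov families are special cases. ∎

In conclusion, for regular families and long enough sequences, the gain bound of [1] follows from a local lower bound on one explicit density. As a test function, that density limits every prefix code without memory on most sources. As a prior, it gives the code with memory.
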